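\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathfrak V}
\newcommand{\al}{\alpha}
\newcommand{\sg}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Optimal Eradication Times and Counterproductive Vaccination
in Hybrid Stochastic SIS Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast an infection can be brought down to a small
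level $\xi$ in the controlled regime-switching SIS model with vaccination
of Tran and Yin. We assume that the switching is irreducible, that the
contact rate carries white noise in at least one regime, and that
vaccination cannot keep everyone immune. The minimal mean eradication time
over all adapted strategies is shown to be of exact order $\log(1/\xi)$,
$\log^2(1/\xi)$, or $\xi^{-\theta^*}$. A one-dimensional nonlinear
eigenvalue problem determines the case and the exponent. The optimal order
is attained by a rule with one threshold per regime, which uses the least
vaccination when coverage is low and the most when it is high. With one
regime, and an infection that persists under full vaccination, full
vaccination has the optimal order if and only if $1/R_0+1/R_v\ge1$, where
$R_0$ and $R_v$ are the reproduction numbers without and with vaccination.
Otherwise, never vaccinating is faster by a power of $1/\xi$, however weak
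the noise. The discounted time cost is treated as well, and explicit
examples are given.
\end{abstract}

\noindent{\bf Key words.} Controlled switching diffusion; SIS model;
eradication time; vaccination; risk-sensitive control; threshold rule.

\medskip
\noindent{\bf Brief Title.} Eradication Times in Hybrid SIS Models

\section{Introduction}\label{sec:int}

This paper is concerned with the time needed to eradicate an infection in a
random environment. In an SIS model, recovery gives no immunity. Two common
ways of adding environmental randomness are to perturb the contact rate by
white noise \cite{Gray11} and to let a Markov chain switch the parameters
\cite{Gray12}. Persistence and extinction under white noise and constant
vaccination are studied in \cite{ZJO}. Tran and Yin \cite{TY} combined the
two kinds of noise and made treatment and vaccination controls. They stop
the process when the infected fraction first falls to a level $\xi$, and
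they compute optimal strategies for a fixed $\xi$ by Markov chain
approximation.

If eradication means that no infected individual is left, then $\xi$ is
about the reciprocal of the population size. We therefore ask: \emph{how
does the best achievable eradication time depend on $\xi$, and does full
vaccination achieve it?} Without white noise, full vaccination is best
along every path. We show that arbitrarily weak white noise can reverse
this conclusion.

For uncontrolled systems, power laws for extinction times in random
environments go back at least to \cite{Leigh}; see also \cite{KMS}, and
\cite{MCH} for the SIS diffusion. Hening, Qi, Shen, and Yi \cite{HQSY}
proved sharp bounds for scalar diffusions with demographic and
environmental noise. Prodhomme and Strickler \cite{PS} found the exponent,
in the sense of logarithmic equivalence, for multitype SIS chains with
switching. For controlled systems, the theory of eradication times is
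mainly deterministic. In SIR models it can be optimal to delay vaccination,
because infection itself removes susceptibles; see \cite{Bol} and the recent
work \cite{PJK}. No such gain is possible in the deterministic SIS model.
Under demographic noise, WKB calculations indicate that vaccination can
speed up extinction exponentially, although badly timed pulses may impede
it \cite{KDM}. We know of no earlier result giving the order of the
\emph{optimal} eradication time under environmental noise, or the
strategies that attain it.

We obtain both, for any number of regimes, under assumption (A) of
Section~\ref{sec:for}. Theorem~\ref{thm:main} gives upper and lower bounds
that match up to constant factors, and a threshold rule that attains them.
Theorem~\ref{thm:nec} is a converse in the undiscounted power-law case:
every strategy of optimal order essentially follows this rule during the
final decline of the infection. Theorems~\ref{thm:one}--\ref{thm:fixed}
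give explicit conditions under which vaccination delays eradication. The
difficulties are that the diffusion is degenerate, that the controls affect
its volatility through the vaccinated class, and that the pathwise
comparison principle fails.

Several ideas are borrowed. Test functions built from moment Lyapunov
eigenfunctions come from Baxendale and Stroock \cite{BS}. Optimizing the
exponent of a rare event appears in \cite{DK} and, for ruin probabilities,
in \cite{GGS}. Our eigenvalue problem is of the type met in risk-sensitive
control \cite{FM} and growth maximization \cite{CGG}. We solve it by a
discrete approximation in the spirit of \cite{KD}.

Section~\ref{sec:for} sets up the problem. Section~\ref{sec:alg} introduces
the eigenvalue problem and its approximation. The main results are in
Section~\ref{sec:main}, followed by examples in Section~\ref{sec:ex} and
remarks in Section~\ref{sec:fur}. The proofs are collected in the appendix.

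\section{Formulation}\label{sec:for}

On a probability space with a filtration $\{\mathcal F(t)\}$ satisfying the
usual conditions, let $w(\cdot)$ be a scalar Brownian motion and
$\al(\cdot)$ an independent Markov chain, both relative to
$\{\mathcal F(t)\}$. The chain has state space $\M=\{1,\dots,m_0\}$ and
generator $\Lambda$. Following \cite[Section 4]{TY}, the infected,
vaccinated, and susceptible fractions $I$, $\V$, and $S=1-I-\V$ satisfy
\begin{equation}\label{model}
\begin{cases}
dI=I\,[\lambda_\al S-\mu_\al-\gamma_\al-C]\,dt+\sg_\al SI\,dw,\\
d\V=[\mu_\al q+pS-(\mu_\al+\e_\al)\V]\,dt.
\end{cases}
\end{equation}
Here $\lambda_\ell$, $\mu_\ell$, $\gamma_\ell$, and $\e_\ell$ are the rates
of contact, death, recovery, and loss of immunity in regime $\ell$. The
controls are the treatment rate $C$, the vaccination rate $p$ of
susceptibles, and the vaccinated fraction $q$ of newborns. The initial
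state is fixed, with $I(0)=i_0>0$, $S(0)>0$, and $\V(0)\ge0$.

A \emph{strategy} $\pi=(C,u)$, where $u=(p,q)$, is a progressively
measurable process with $C(t)\in\mathcal U$ and
$u(t)\in\mathcal V_{\al(t)}$. The set $\mathcal U\subset[0,\infty)$ is
compact, with maximum $\bar C$. Each $\mathcal V_\ell$ is a product of two
nonempty compact subsets of $[0,1]$, with smallest element
$\underline u_\ell$ and largest element
$\bar u_\ell=(\bar p_\ell,\bar q_\ell)$. Singletons are allowed, so our
results also apply to each fixed regime-dependent vaccination program. We
write
$$\bar\pi=(\bar C,\bar u_\al),\qquad
\underline\pi=(\bar C,\underline u_\al)$$
for full treatment combined with full and with minimal vaccination.

The eradication time is $\tau=\inf\{t\ge0:I(t)\le\xi\}$, where
$0<\xi<i_0$. For a discount rate $\delta\ge0$, put
\begin{equation}\label{cost}
J_\xi(\pi)=\E\int_0^\tau e^{-\delta t}dt,\qquad
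T_\xi(\pi)=\frac{J_\xi(\pi)}{\E e^{-\delta\tau}}
=\frac{J_\xi(\pi)}{1-\delta J_\xi(\pi)},\qquad
T^*_\xi=\inf_\pi T_\xi(\pi).
\end{equation}
We write $A\asymp B$ if $A/B$ stays between two positive constants as
$\xi\to0$.

\begin{rem}
The functional $J_\xi$ is that of \cite{TY} with running cost $F\equiv1$,
and minimizing $T_\xi$ is the same as minimizing $J_\xi$. For $\delta>0$,
the relation $T^*_\xi\asymp\xi^{-\theta}$ with $\theta>0$ says that
$1/\delta-\inf_\pi J_\xi(\pi)\asymp\xi^\theta$. For $\delta=0$ we have
$T_\xi(\pi)=\E\tau$. In that case the orders found below also hold for
every running cost that lies between two positive constants.
\end{rem}

Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(A)]
\begin{enumerate}
\item The generator $\Lambda$ is irreducible ($m_0=1$ is allowed). All
rates are nonnegative, and $\mu_\ell+\gamma_\ell>0$ for every $\ell$.
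\item $\mu_\ell(1-\bar q_\ell)+\e_\ell>0$ for every $\ell$.
\item $\sg_\ell\ne0$ for at least one $\ell$.
\end{enumerate}
\end{itemize}

\begin{thm}\label{thm:basic}
{\rm(a)} For every strategy, \eqref{model} has a unique global solution. It
satisfies $I>0$, $S>0$, $\V\ge0$, and $\E\tau<\infty$.

{\rm(b)} Suppose, in place of {\rm(A3)}, that all $\sg_\ell=0$. Then
$\bar\pi$ minimizes $I(t)$ for every $t$ along every path. This remains
true if $\lambda_{\al(t)}$ is replaced by any bounded nonnegative
measurable process.
\end{thm}

\section{The Reduced Problem and Its Approximation}\label{sec:alg}

\subsection{An Eigenvalue Problem}

Put $\kappa_\ell=\mu_\ell+\e_\ell$ and $g_\ell=\mu_\ell+\gamma_\ell+\bar C$.
Given a strategy, let $X$ be the unvaccinated fraction that the same
vaccination effort would produce if nobody were infected:
\begin{equation}\label{X}
\dot X=f(X,\al,u),\quad X(0)=1-\V(0),\qquad
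f(x,\ell,u)=\kappa_\ell-\mu_\ell q-(\kappa_\ell+p)x.
\end{equation}
Let $s_\ell^-$ and $s_\ell^+$ be the zeros of $f(\cdot,\ell,\bar u_\ell)$
and $f(\cdot,\ell,\underline u_\ell)$. Set $s^-=\min_\ell s_\ell^-$ and
$s^+=\max_\ell s_\ell^+$. By (A2), $0<s_\ell^-\le s_\ell^+\le1$. Hence $X$
stays in $[x_*,1]$, where $x_*=\min\{X(0),s^-\}>0$.

For $\theta\ge0$ define
$$G_\theta(x,\ell)=g_\ell-\lambda_\ell x+\tfrac12(1+\theta)\sg_\ell^2x^2,
\qquad e_\theta(z)=\frac{e^{\theta z}-1}{\theta},\qquad e_0(z)=z.$$
Under full treatment, $-\log I$ has drift $G_0(S,\al)$ and $I^{-\theta}$
has drift $\theta G_\theta(S,\al)I^{-\theta}$. This leads us to look for a
number $\chi$ and a function $v$ on $[0,1]\times\M$ such that
\begin{equation}\label{hjb}
\max_{u\in\mathcal V_\ell}f(x,\ell,u)v'(x,\ell)
+\sum_{k\ne\ell}\Lambda_{\ell k}\,e_\theta\big(v(x,k)-v(x,\ell)\big)
+G_\theta(x,\ell)=\chi .
\end{equation}
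By a \emph{solution} we mean a function $v$ that is convex and Lipschitz in
$x$ and satisfies \eqref{hjb} for every $\ell$ and almost every $x$.

\subsection{Approximation and Convergence Results}

For a small time step $h>0$, let $P^h=\mathrm{Id}+h\Lambda$ and
\begin{equation}\label{scheme}
\T^h_\theta v(x,\ell)=hG_\theta(x,\ell)+\max_{u\in\mathcal V_\ell}
\frac1\theta\log\sum_k P^h_{\ell k}\,e^{\theta v(x+hf(x,\ell,u),\,k)}.
\end{equation}
For $\theta=0$, the expression being maximized is
$\sum_kP^h_{\ell k}v(x+hf(x,\ell,u),k)$.

\begin{thm}\label{thm:eig}
Let $\theta\ge0$.
\begin{itemize}
\item[\rm(a)] There is exactly one number $\chi=\chi(\theta)$ for which
\eqref{hjb} has a solution. There are a solution $v_\theta$ and $m>0$ such
that $v_\theta(x,\ell)-mx^2/2$ is convex for every $\ell$. If
$(1+\theta)\sg_\ell^2\le\lambda_\ell$ for all $\ell$, then $v_\theta$ can
also be taken nonincreasing in $x$.
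\item[\rm(b)] For small $h$, the equation $\T^h_\theta v^h=v^h+h\chi^h$ has
a solution with $v^h$ continuous and $\chi^h$ constant, and
$\chi^h=\chi(\theta)+O(h)$.
\item[\rm(c)] The function $\chi(\cdot)$ is continuous at $0$, and
$\chi(\theta)\ge\min G_\theta$. The function
$\Gamma(\theta)=\theta\chi(\theta)$ is convex on $[0,\infty)$, and
\begin{equation}\label{bounds}
\max_{\ell,\pm}\big\{\theta G_\theta(s_\ell^\pm,\ell)+\Lambda_{\ell\ell}\big\}
\le\Gamma(\theta)\le\max_{\ell,\pm}\theta G_\theta(s^\pm,\ell).
\end{equation}
\end{itemize}
\end{thm}

By (A3) and \eqref{bounds}, $\Gamma(\theta)\to\infty$ as $\theta\to\infty$.
Thus, if $\delta>0$ or $\chi(0)<0$, there is a unique $\theta^*>0$ with
\begin{equation}\label{root}
\Gamma(\theta^*)=\delta,\qquad\text{and}\qquad
\Gamma<\delta\ \text{ on }(0,\theta^*).
\end{equation}
If $\delta=0$ and $\chi(0)\ge0$, we put $\theta^*=0$.

\subsection{The Threshold Rule}

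Let $x_\ell$ be the minimum point of $v_\theta(\cdot,\ell)$ in $[0,1]$, and
define
\begin{equation}\label{rule}
u_\theta(x,\ell)=
\begin{cases}
\underline u_\ell&\text{if }x>x_\ell,\text{ or if }x=x_\ell<s_\ell^+,\\
\bar u_\ell&\text{otherwise.}
\end{cases}
\end{equation}
During a sojourn in regime $\ell$, this feedback moves $X$ toward
$s_\ell^+$ in the first case and toward $s_\ell^-$ in the second. The case
can change only if $x_\ell\notin[s_\ell^-,s_\ell^+]$, and then at most once,
when $X$ crosses $x_\ell$. So \eqref{X} can be solved with this feedback,
one sojourn after another. The \emph{threshold rule} is
$$\pi^*=\big(\bar C,\;u_{\theta^*}(X,\al)\big).$$
It does not depend on $\xi$, and it requires observing only the regime.

\section{Eradication Times and Vaccination}\label{sec:main}

\subsection{The Optimal Order}

\begin{thm}\label{thm:main}
Assume {\rm(A)}, and let $T$ stand for either $T^*_\xi$ or $T_\xi(\pi^*)$.
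As $\xi\to0$, the following hold.
\begin{itemize}
\item[\rm(a)] If $\delta=0$ and $\chi(0)>0$, then
$T=\log(1/\xi)/\chi(0)+O(1)$.
\item[\rm(b)] If $\delta=0$ and $\chi(0)=0$, then $T\asymp\log^2(1/\xi)$.
\item[\rm(c)] If $\delta>0$ or $\chi(0)<0$, then $T\asymp\xi^{-\theta^*}$.
\end{itemize}
\end{thm}

For the converse, take any strategy, let $X$ be given by \eqref{X}, and
write $(p^*,q^*)=u_{\theta^*}(X,\al)$. Its deviation from the threshold
rule is measured by
$$\Delta=\bar C-C+|X-x_\al|\,\big(|p-p^*|+\mu_\al|q-q^*|\big).$$

\begin{thm}\label{thm:nec}
Assume {\rm(A)}, $\delta=0$, and $\chi(0)<0$. There are $i_1\in(0,i_0)$ and
$\eta,K>0$ with the following property. Let $\beta$ be the last time before
$\tau$ at which $I\ge i_1$. Then, for all $\xi<i_1$ and all strategies,
$$\E\exp\Big(\eta\int_\beta^\tau\Delta\,dt\Big)\le K\xi^{\theta^*}\E\tau,
\qquad
\PP\big\{\tau-\beta\le\eta\log(1/\xi)\big\}\le K\xi^{\theta^*+1/2}\,\E\tau .$$
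\end{thm}

Thus, for strategies within a constant factor of optimal, the final decline
lasts at least $\eta\log(1/\xi)$ with probability tending to one, while the
total deviation during it has a bounded exponential moment.

\subsection{When Vaccination Delays Eradication}

Let $\bar\theta$ be the value of $\theta^*$ for the control sets
$\{\bar u_\ell\}$; it is the exponent of $\bar\pi$. When $m_0=1$ we drop
the index $\ell$ and put
$$R_0=\frac\lambda g,\qquad R_v=\frac{\lambda s^-}{g},\qquad
\Theta(R)=\frac{2\lambda^2}{g\sg^2}\cdot\frac{R-1}{R^2}-1 .$$
The condition $\Theta(R_v)>0$ says that a rare infection has a positive
growth rate under $\bar\pi$. It holds for weak noise whenever $R_v>1$.

\begin{thm}\label{thm:one}
Assume {\rm(A)}, $m_0=1$, $\underline u=(0,0)$, $s^-<1$, and
$\Theta(R_v)>0$. If $\delta=0$, then
$T_\xi(\bar\pi)\asymp\xi^{-\Theta(R_v)}$, and the following hold.
\begin{itemize}
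\item[\rm(a)] If $1/R_0+1/R_v\ge1$, then $T^*_\xi\asymp T_\xi(\bar\pi)$.
\item[\rm(b)] If $1/R_0+1/R_v<1$, then $\Theta(R_0)<\Theta(R_v)$ and
$T^*_\xi\asymp T_\xi(\underline\pi)$. This order is $\xi^{-\Theta(R_0)}$,
$\log^2(1/\xi)$, or $\log(1/\xi)$ according as $\Theta(R_0)$ is positive,
zero, or negative.
\end{itemize}
If $1/R_0+1/R_v<1$, then $\theta^*<\bar\theta$ for every $\delta>0$ as well.
\end{thm}

The criterion does not involve $\sg$. Under switching, a single regime in
which vaccination makes the infection subcritical removes the effect for
weak noise.

\begin{thm}\label{thm:weak}
Assume {\rm(A)} and $\delta\ge0$. Write $\sg_\ell=\nu\hat\sg_\ell$ with
$\nu>0$, all other data being fixed.
\begin{itemize}
\item[\rm(a)] If $(1+\theta^*)\sg_\ell^2\le\lambda_\ell$ for all $\ell$,
then $T_\xi(\bar\pi)\asymp T^*_\xi$. This condition holds for all small
$\nu$ if every $\lambda_\ell>0$ and $\lambda_ks_k^-<g_k$ for some $k$.
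\item[\rm(b)] Suppose that $s_\ell^\pm=s^\pm$ and $\lambda_\ell s^->g_\ell$
for all $\ell$. Put
$$\vartheta^\pm=\min_{\ell:\,\hat\sg_\ell\ne0}
\frac{2(\lambda_\ell s^\pm-g_\ell)}{(\hat\sg_\ell s^\pm)^2}.$$
Then $\nu^2\theta^*\to\min\{\vartheta^-,\vartheta^+\}$ and
$\nu^2\bar\theta\to\vartheta^-$ as $\nu\to0$. In particular, if
$\vartheta^+<\vartheta^-$, then
$T_\xi(\bar\pi)/T^*_\xi\asymp\xi^{-(\bar\theta-\theta^*)}$ for each small
$\nu$, and $\bar\theta-\theta^*\to\infty$ as $\nu\to0$.
\end{itemize}
\end{thm}

The effect is also present at a fixed level $\xi$. For $m_0=1$,
$s_*=g/\lambda$, and $s>s_*+\xi$, put
$$\Phi(s)=2\lambda\left[\frac{s-s_*}{s^2}
\log\frac{(s-\xi)(s-s_*)}{\xi s_*}-\frac{s-s_*-\xi}{s(s-\xi)}\right].$$

\begin{thm}\label{thm:fixed}
Assume {\rm(A)}, $m_0=1$, $\delta=0$, $\underline u=(0,0)$, and $\bar p=0$.
Start at the deterministic endemic equilibrium under $\bar\pi$, that is,
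$\V(0)=1-s^-$ and $i_0=s^--s_*>0$. Then, for each fixed $\xi<i_0$,
$$\liminf_{\sg\to0}\sg^2\log T_\xi(\bar\pi)\ge\Phi(s^-),\qquad
\limsup_{\sg\to0}\sg^2\log T_\xi(\underline\pi)\le\Phi(1).$$
\end{thm}

\section{Examples}\label{sec:ex}

\begin{exm}
The examples of \cite{TY} have $\delta=0.05$, $\bar C=3$, $\bar q=0.8$, and
$$\mu=(0.45,0.05),\quad\gamma=(0.35,0.15),\quad\lambda=(2,2.4),\quad
\sg=(0,1).$$
Here $G_\theta\ge1.3$, so $\theta^*<0.04$. By Theorem~\ref{thm:weak}(a),
full vaccination has the optimal order for the time cost.

Now freeze the second regime and take $\bar C=\e=\bar p=\delta=0$ and
$q\in[0,0.6]$. Then $R_0=12$ and $R_v=4.8$, and Theorem~\ref{thm:one} gives
$$T_\xi(\bar\pi)\asymp\xi^{-8.5},\qquad
T^*_\xi\asymp T_\xi(\underline\pi)\asymp\xi^{-3.4}.$$
At the level $\xi=0.02$ used in \cite{TY}, we have $\Phi(0.4)\approx31.29$
and $\Phi(1)\approx23.28$. So for small $\sg$, starting at the endemic
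equilibrium, stopping the vaccination program divides the mean eradication
time by at least $e^{7.9/\sg^2}$.
\end{exm}

\begin{exm}
This example shows that the dependence of \eqref{rule} on $x$ cannot be
dropped. Label three regimes $\ell=-1,0,1$, with all switching rates equal
to $1/3$. Take $\bar C=\e_\ell=\bar p_\ell=\delta=0$, $q\in[0,1/2]$, and
$$\mu_\ell=1,\qquad\gamma_\ell=\tfrac{27}4-6\ell,\qquad
\lambda_\ell=24-8\ell,\qquad\sg_\ell^2=32.$$
With $Y=4X-3$ and $a=1-4q\in[-1,1]$, we have
$$\dot Y=a-Y,\qquad G_0(X,\al)=Y^2+2\al Y-\tfrac54 .$$
By \eqref{hjb}, the drift of $v_0(X,\al)$ is at most $\chi(0)-G_0(X,\al)$.
Hence $\E G_0\le\chi(0)$ under any stationary law, with equality when the
control sets are singletons. Stationarity of $Y$, $Y^2$, and $\al Y$ gives
$\E Y=\E a$, $\E Y^2=\E aY$, and $2\E\al Y=\E\al a$.

Suppose that $a$ is a function of the current regime. Stationarity of $aY$
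gives $2\E aY=\E a^2+(\E a)^2$, so
$$\E G_0=\tfrac12\big(\E a^2+(\E a)^2\big)+\E\al a-\tfrac54 .$$
This is convex in $a\in[-1,1]^3$. Its largest value at a vertex is
$\frac59+\frac23-\frac54=-\frac1{36}$. By Theorem~\ref{thm:main}(c), every
such program needs a mean time that grows like a power of $1/\xi$.

Suppose instead that $a=\al$ when $\al\ne0$, and that $a$ keeps its last
value when $\al=0$. Then $a$ changes sign at rate $1/3$, so $\E aY=3/5$ and
$\E G_0=\frac35+\frac23-\frac54=\frac1{60}$. Thus $\chi(0)>0$ for the full
control set, and the threshold rule eradicates the infection in mean time
$O(\log(1/\xi))$.
\end{exm}

\section{Further Remarks}\label{sec:fur}

We have found the order of the optimal eradication time in \eqref{model},
and a rule that attains it. That this rule may withhold vaccine is a
property of the model and should not be read as public health advice. By
Theorem~\ref{thm:basic}(b), it cannot happen with bounded nonnegative
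contact rates. A heuristic explanation is as follows. For weak noise, the
most likely route to extinction reverses the sign of the growth rate
\cite{KMS}. Here this requires an effective contact rate $\tilde\lambda$
with $\tilde\lambda s=2g-\lambda s$, which is negative once
$\lambda s/g>2$. This is also where $\Theta$ starts to decrease. The
criterion $1/R_0+1/R_v<1$ thus marks a range in which optimizing
eradication times in this model can mislead, however weak the noise.

We have not identified the constant factors in Theorem~\ref{thm:main}(b)
and (c). Discounted problems in which the controls are costly also remain
open.

\appendix
\section{Proofs of Results}

Below, $K$ and $c$ are positive constants that may change from line to
line. They never depend on $\xi$, $h$, or the strategy. We write $\D Q$ for
the drift of a process $Q$, including the compensator of the regime jumps.
Unless noted, $Q$ and $\D Q$ are bounded on $[0,\tau]$, so Dynkin's formula
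applies.

\begin{lem}\label{lem:time}
For each $j\in(0,1)$ there is a constant $K_j$ such that, under any
strategy and after any finite stopping time, the conditional mean time
until $I\le j$ is at most $K_j$.
\end{lem}

\para{Proof of Theorem \ref{thm:basic} and Lemma \ref{lem:time}.}
The coefficients are locally Lipschitz, uniformly in the controls, so there
is a unique local solution. Until $S$ vanishes we have $I>0$ and $\V\ge0$,
so the solution is bounded. Also,
$$dS=[\mu_\al(1-q)+\e_\al\V+(\gamma_\al+C)I]\,dt
-S\,[(\mu_\al+p+\lambda_\al I)\,dt+\sg_\al I\,dw].$$
The first bracket is nonnegative. Hence $S$ is at least $S(0)$ times a
stochastic exponential with bounded coefficients, and it never vanishes.

For $n>0$ put
$$b_\ell=n\min_{0\le s\le1}
\{\mu_\ell+\gamma_\ell-\lambda_\ell s+\tfrac12(1+n)\sg_\ell^2s^2\}.$$
If $\sg_\ell\ne0$, then $b_\ell\to\infty$ as $n\to\infty$. The Perron root
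of $\Lambda+\operatorname{diag}(b)$ is at least
$\Lambda_{\ell\ell}+b_\ell$, so it exceeds $1$ for large $n$. Let $\omega$
be a corresponding eigenvector with all entries at least $1$. Then
$\D(I^{-n}\omega_\al)\ge1$ under every strategy. Dynkin's formula gives the
lemma with $K_j=j^{-n}\max_\ell\omega_\ell$. This also completes (a).

For (b), let $(\bar I,\bar\V)$ be the solution under $\bar\pi$, and put
$y=I-\bar I$ and $z=\bar\V-\V$. Then
$$\dot y\ge\lambda Iz+[\lambda(1-\bar\V-I-\bar I)-g_\al]\,y,\qquad
\dot z\ge\bar p_\al y-(\kappa_\al+\bar p_\al)z .$$
The off-diagonal coefficients are nonnegative and $y(0)=z(0)=0$. Gronwall's
inequality for the sum of the negative parts gives $y,z\ge0$. $\Box$

\para{Proof of Theorem \ref{thm:eig}.}
Write $\T=\T^h_\theta$. For small $h$, the point $x+hf(x,\ell,u)$ is a
convex combination of $x$ and a point of $[s^-,s^+]$. So $\T$ acts on
functions on $[0,1]\times\M$, and also on functions on $[s^-,s^+]\times\M$.
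It is monotone and commutes with adding constants. Hence it is nonexpansive
in the supremum norm.

\emph{Step 1: the discrete problem.}
Let
\begin{equation}\label{B}
B=\max_\ell\operatorname{Lip}G_\theta(\cdot,\ell)\big/\min_\ell\kappa_\ell,
\end{equation}
and let $\mathcal K$ be the set of functions that are convex and
$B$-Lipschitz in $x$. The map $x\mapsto x+hf$ is affine, with slope in
$[0,1-h\min_\ell\kappa_\ell]$. Maxima and logarithms of sums of
exponentials preserve convexity and Lipschitz bounds. Therefore
$\T\mathcal K\subset\mathcal K$.

For $\varrho\in(0,1)$, the contraction $\varrho\T$ has a fixed point
$v\in\mathcal K$, and
$$\T v-v=\frac{1-\varrho}{\varrho}\,v,\qquad \|\T v-v\|\le h\|G_\theta\|.$$
Jensen's inequality in \eqref{scheme} and the Lipschitz bound give
$\Lambda v(0,\cdot)\le K$ componentwise. This vector has mean zero under
the stationary law of $\al$, so it is also bounded below. The kernel of
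$\Lambda$ consists of the constants. Hence the oscillation of $v$ over
$[0,1]\times\M$ is bounded, uniformly in $h$ and $\varrho$. Subtract
$v(0,1)$ and let $\varrho\to1$. The Arzel\`a--Ascoli theorem yields
$v^h\in\mathcal K$ and $\chi^h$, bounded uniformly in $h$, with
$\T v^h=v^h+h\chi^h$.

By nonexpansiveness, $\T^nv-nh\chi^h$ is bounded in $n$ for every bounded
$v$. So on either domain, and for any real $b$,
\begin{equation}\label{comp}
\T v\le v+hb\ \Rightarrow\ \chi^h\le b,\qquad
\T v\ge v+hb\ \Rightarrow\ \chi^h\ge b .
\end{equation}

\emph{Step 2: strong convexity.}
Let $m_\ell\ge0$ be the largest number for which
$v^h(x,\ell)-m_\ell x^2/2$ is convex. For $\theta>0$,
$$\frac1\theta\log\sum_kP^h_{\ell k}e^{\theta v^h(y,k)}
=\max_\rho\Big\{\sum_k\rho_kv^h(y,k)
-\frac1\theta\sum_k\rho_k\log\frac{\rho_k}{P^h_{\ell k}}\Big\},$$
where $\rho$ ranges over probability vectors. The maximizer is proportional
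to $P^h_{\ell k}e^{\theta v^h(y,k)}$. Since $v^h$ is bounded, we may
restrict $\rho$ by $\rho_\ell\ge1-Kh$ and $\rho_k\ge ch\Lambda_{\ell k}$
for $k\ne\ell$. For $\theta=0$, the weights $P^h_{\ell k}$ satisfy the same
bounds. The slope of $x\mapsto x+hf$ is at least $1-Kh$. The eigenvalue
equation therefore gives
$$m_\ell\ge h\sg_\ell^2+(1-Kh)m_\ell+ch\sum_{k\ne\ell}\Lambda_{\ell k}m_k .$$
That is, $Km_\ell\ge\sg_\ell^2+c\sum_{k\ne\ell}\Lambda_{\ell k}m_k$. By
(A3) and irreducibility, all $m_\ell$ are at least some $m>0$ independent
of $h$.

\emph{Step 3: the limit.}
For bounded Lipschitz $v$, expansion of the logarithm gives
\begin{equation}\label{expand}
\begin{split}
\frac{\T v(x,\ell)-v(x,\ell)}h
={}&\max_u\frac{v(x+hf,\ell)-v(x,\ell)}h+G_\theta(x,\ell)\\
&+\sum_{k\ne\ell}\Lambda_{\ell k}e_\theta\big(v(x,k)-v(x,\ell)\big)+O(h).
\end{split}
\end{equation}
The error depends on $v$ only through its supremum and Lipschitz norms.
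Along a subsequence, $v^h\to v_\theta$ uniformly and $\chi^h\to\chi$. Let
$x$ be an interior point where $v_\theta(\cdot,\ell)$ is differentiable. By
convexity, $[v^h(x+hf,\ell)-v^h(x,\ell)]/h\to fv_\theta'(x,\ell)$,
uniformly in $u$. So $v_\theta$ solves \eqref{hjb}, and it is strongly
convex by Step 2. If $(1+\theta)\sg_\ell^2\le\lambda_\ell$ for all $\ell$,
then $G_\theta$ is nonincreasing on $[0,1]$. The whole construction can then
be carried out among nonincreasing functions.

\emph{Step 4: uniqueness and the rate.}
Let $(v,\chi)$ be any solution. By \eqref{hjb}, $\max_ufv'$ agrees almost
everywhere with a Lipschitz function $H(x,\ell)$. Convexity gives
$$\max_u[v(x+hf,\ell)-v(x,\ell)]\ge hH(x,\ell)$$
for almost every $x$, and hence for all $x$. Conversely, if
$f=f(x,\ell,u)\ne0$, then
$$v(x+hf,\ell)-v(x,\ell)=\int_0^hf\,v'(x+tf,\ell)\,dt
\le\int_0^h[H(x+tf,\ell)+Kt]\,dt\le hH(x,\ell)+Kh^2 .$$
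By continuity in $x$, the outer inequality also holds where $f=0$. Now
\eqref{expand} gives $\|\T v-v-h\chi\|\le Kh^2$, and \eqref{comp} gives
$|\chi^h-\chi|\le Kh$. This proves (a) and (b).

\emph{Step 5: proof of {\rm(c)}.}
For $\theta\le1$ we have $\|\T^h_\theta v_0-\T^h_0v_0\|\le K\theta h$. By
Step 4 and \eqref{comp}, $|\chi(\theta)-\chi(0)|\le K\theta$.

In the variable $y=\theta v$, the scheme becomes
$$y\mapsto h\theta G_\theta+\max_u\log\sum_kP^h_{\ell k}e^{y(x+hf,k)},$$
with additive eigenvalue $h\theta\chi^h$, also for $\theta=0$. This map is
jointly convex in $(\theta,y)$. Applying the argument for \eqref{comp} to a
convex combination of two eigenfunctions shows that $\theta\chi^h$ is convex
in $\theta$. Hence so is $\Gamma$.

Taking $v=0$ in \eqref{comp} gives $\chi\ge\min G_\theta$. On the domain
$[s^-,s^+]\times\M$ it gives the upper bound in \eqref{bounds}, because
$G_\theta$ is convex in $x$. At $x=s_\ell^\pm$, choose the control with
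$f=0$ and keep only the term $k=\ell$ in \eqref{scheme}. This gives
$h\theta\chi^h\ge h\theta G_\theta(s_\ell^\pm,\ell)
+\log(1+h\Lambda_{\ell\ell})$, and the lower bound follows. $\Box$

\bigskip
We next transfer the eigenfunctions to the full system. Fix $\theta\ge0$.
Let $v_\theta'$ denote the right derivative in the first case of
\eqref{rule} and the left derivative in the second; at $0$ and $1$ take the
one that exists. By taking one-sided limits, \eqref{hjb} then holds at
every $x$. We have $v_\theta'\ge0$ in the first case and $v_\theta'\le0$ in
the second, so the maximum in \eqref{hjb} is attained at
$u_\theta(x,\ell)$. Moreover, $|v_\theta'(x,\ell)|\ge m|x-x_\ell|$. Given a
strategy, put
$$r_\theta=\bar C-C+v_\theta'(X,\al)
\big[f\big(X,\al,u_\theta(X,\al)\big)-f(X,\al,u)\big].$$
Then $0\le r_\theta\le K$, and $r_{\theta^*}=0$ under $\pi^*$. Since
$X\ge x_*$, we also have $r_{\theta^*}\ge c\Delta$.

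Let $D=1-\V-X$. Then $D(0)=0$ and $\dot D=-(\kappa_\al+p)D+pI$, so
$0\le D\le1$. With $B$ from \eqref{B}, define
$$Z_\theta^\pm=-\log I+v_\theta(X,\al)\pm BD,\qquad
W_\theta^\pm=e^{\theta Z_\theta^\pm}.$$
After adding a constant to $v_\theta$, we may assume that
$0\le Z_\theta^\pm+\log I\le K$. In particular,
$I^{-\theta}\le W_\theta^\pm\le KI^{-\theta}$.

\begin{lem}\label{lem:drift}
Under every strategy,
$$\D Z_0^+\le\chi(0)-r_0+KI,\qquad \D Z_0^-\ge\chi(0)-r_0-KI,$$
and for $\theta>0$,
$$\D W_\theta^+\le(\Gamma(\theta)-\theta r_\theta+KI)W_\theta^+,\qquad
\D W_\theta^-\ge(\Gamma(\theta)-\theta r_\theta-KI)W_\theta^-.$$
\end{lem}

\begin{proof}
The function $v_\theta(\cdot,\ell)$ has countably many corners, and
$\dot X=0$ at almost every time at which $X$ lies at one of them. So the
chain rule holds for $v_\theta(X,\ell)$ at almost every time. By It\^o's
formula and \eqref{hjb}, $\D W_\theta^\pm/(\theta W_\theta^\pm)$ equals
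$$\chi(\theta)-r_\theta+G_\theta(S,\al)-G_\theta(X,\al)\pm B\dot D .$$
For $\theta=0$, the same expression equals $\D Z_0^\pm$. Write
$\kappa_*=\min_\ell\kappa_\ell$. Since $S-X=D-I$,
$$|G_\theta(S,\al)-G_\theta(X,\al)|\le B\kappa_*(D+I),\qquad
B\dot D\le-B\kappa_*D+BI.$$
The terms in $D$ cancel, and the lemma follows.
\end{proof}

\begin{lem}\label{lem:try}
Fix a strategy and levels $\xi<i_2<i_1<i_0$. Suppose that $\D Q\ge\delta Q$
while $I<i_1$. Suppose also that $Q\le b_1$ when $I=i_1$, that $Q\ge b_2$
when $I=i_2$, and that $Q\le M$ when $I=\xi$, where $0\le b_1<b_2$ and
$M>0$. Then $\E e^{-\delta\tau}\ge c/M$. If $\delta=0$, then
$$\E\int_0^\tau\one_{\{I\ge i_1\}}\,dt\le KM.$$
Here $c$ and $K$ depend only on $i_2$, $b_2-b_1$, and the data.
\end{lem}

\begin{proof}
An \emph{attempt} starts at a time $\rho$ when $I$ falls to $i_2$, and ends
at the next exit time $\rho'$ from $(\xi,i_1)$. Dynkin's formula gives
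$$b_2\le b_1+M\,\E\big[e^{-\delta(\rho'-\rho)}\one_{\{I(\rho')=\xi\}}
\,\big|\,\mathcal F(\rho)\big].$$
For the first attempt, $\E e^{-\delta\rho}\ge e^{-\delta K_{i_2}}$ by
Lemma~\ref{lem:time} and Jensen's inequality. This proves the first claim.
Each attempt succeeds with conditional probability at least $(b_2-b_1)/M$,
so the mean number of attempts is at most $M/(b_2-b_1)$. We have
$I\ge i_1$ only while waiting for an attempt to start, and each wait has
conditional mean at most $K_{i_2}$.
\end{proof}

\para{Proof of Theorem \ref{thm:main}(c) and Theorem \ref{thm:nec}.}
Let $\theta=\theta^*$, and fix $\theta'$ with
$\max\{0,\theta-1\}<\theta'<\theta$. Then
$\Gamma(\theta')<\Gamma(\theta)=\delta$ by \eqref{root}, and
$I^{1-\theta}=o(I^{-\theta'})$ as $I\to0$. Put
$$Q^+=W_\theta^++W_{\theta'}^+,\qquad Q^-=W_\theta^--W_{\theta'}^+ .$$
By Lemma~\ref{lem:drift} and the boundedness of $\Delta$, there are
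$i_1\in(0,i_0)$ and $\eta>0$ such that, while $I<i_1$,
\begin{align}
\D Q^+-\delta Q^+&\le-\theta r_\theta W_\theta^+-cW_{\theta'}^+
\le-\eta\Delta\,Q^+&&\text{under every strategy},\label{super}\\
\D Q^--\delta Q^-&\ge cW_{\theta'}^+\ge1&&\text{under }\pi^*.\label{sub}
\end{align}
While $I\ge i_1$, both left sides are bounded in absolute value by $K$.

\emph{Lower bound.}
Take any strategy and $\xi<i_1$. Put
$$\beta(t)=\sup\{s\le t:I(s)\ge i_1\},\qquad
N(t)=\exp\Big(\eta\int_{\beta(t)}^t\Delta\,ds\Big).$$
The process $N$ is adapted, right continuous, of finite variation, and
bounded on bounded time intervals. It equals $1$ when $I\ge i_1$, and
$dN\le\eta\Delta\one_{\{I<i_1\}}N\,dt$. Apply the product rule to
$e^{-\delta t}NQ^+$ up to time $\tau\wedge t$. By \eqref{super} and Fatou's
lemma,
$$\xi^{-\theta}\,\E\big[e^{-\delta\tau}N(\tau)\big]\le K+KJ_\xi(\pi).$$
Dynkin's formula for $e^{-\delta t}(i_0-I)$ gives
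$(i_0-i_1)(1-\delta J_\xi)\le KJ_\xi$, so $J_\xi\ge c$. Hence
\begin{equation}\label{low}
\E\big[e^{-\delta\tau}N(\tau)\big]\le K\xi^\theta J_\xi(\pi).
\end{equation}
As $N\ge1$, this yields $T_\xi^*\ge c\,\xi^{-\theta}$. For $\delta=0$,
\eqref{low} is the first inequality of Theorem~\ref{thm:nec}.

\emph{Length of the final decline.}
Let $\delta=0$. Choose $b>0$ with $\D I^{-\theta-1}\le bI^{-\theta-1}$, and
put $N_1(t)=e^{-b(t-\beta(t))}$. While $I<i_1$, the product
$N_1I^{-\theta-1}$ has nonpositive drift. The process $N_1$ increases only
when $I\ge i_1$, and its total increase up to time $t$ is at most $bt$.
Therefore
$$\xi^{-\theta-1}\,\E e^{-b(\tau-\beta)}\le K+K\E\tau\le K\E\tau.$$
Markov's inequality gives the second inequality of Theorem~\ref{thm:nec},
once $\eta$ is reduced so that $b\eta\le1/2$.

\emph{Upper bound.}
Use $\pi^*$. We have
$I^{-\theta}-KI^{-\theta'}\le Q^-\le KI^{-\theta}$. By \eqref{sub},
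Lemma~\ref{lem:try} applies to $Q^-$, with a small fixed $i_2$ and
$M=K\xi^{-\theta}$. If $\delta>0$, then $J_\xi\le1/\delta$ and
$\E e^{-\delta\tau}\ge c\,\xi^\theta$, as required. If $\delta=0$, then
\eqref{sub} and Dynkin's formula give
$$\E\tau\le\E Q^-(\tau)-Q^-(0)+K\,\E\int_0^\tau\one_{\{I\ge i_1\}}dt
\le K\xi^{-\theta}.\qquad\Box$$

\para{Proof of Theorem \ref{thm:main}(a) and (b).}
Write $Z^\pm=Z_0^\pm$, $\chi=\chi(0)$, and $L=\log(1/\xi)$. The jumps and
the diffusion coefficient of $Z^\pm$ are bounded. So for $\Psi\in C^2$,
\begin{equation}\label{taylor}
|\D\Psi(Z^\pm)-\Psi'(Z^\pm)\D Z^\pm|\le K\sup_{|y|\le K}|\Psi''(Z^\pm+y)|.
\end{equation}

(a) Take $\Psi(z)=\eta^{-1}\log(b+e^{\eta z})$, with $0<\eta<1<b$. Then
$\Psi(z)\ge z$ and $0<\Psi'<1$. With constants independent of $\eta$ and
$b$,
$$\sup_{|y|\le K}|\Psi''(z+y)|\le K\eta\big(1-\Psi'(z)\big),\qquad
I\Psi'(Z^+)\le\frac Kb\big(1-\Psi'(Z^+)\big).$$
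By Lemma~\ref{lem:drift} and \eqref{taylor}, under every strategy,
$$\D\Psi(Z^+)\le\chi-\big(1-\Psi'(Z^+)\big)(\chi-K\eta-K/b)\le\chi$$
if $\eta$ is small and $b$ is large. Hence $\chi\,\E\tau\ge L-K$.

Under $\pi^*$, put $Q=1-e^{-\eta Z^-}$. By \eqref{taylor},
$\D Q\ge\eta e^{-\eta Z^-}(\chi-KI-K\eta)$. Fix a small $\eta<1$, and then
a small $i_1$. While $I<i_1$,
$$\D Q\ge cI^\eta,\qquad \D(Z^-+Q)\ge\chi-KI+cI^\eta\ge\chi .$$
Since $1-I^\eta\le Q\le1-cI^\eta$, Lemma~\ref{lem:try} applies to $Q$ with
$M=1$. So the mean time spent in $\{I\ge i_1\}$ before $\tau$ is at most
$K$. Dynkin's formula for $Z^-+Q$ gives $\chi\,\E\tau\le L+K$.

(b) Under every strategy, $\D(Z^+)^2\le KIZ^++K\le K$. Hence
$\E\tau\ge cL^2$ for small $\xi$.

Under $\pi^*$, the jumps contribute a nonnegative second-order term, so
$\D(Z^-)^2\ge\sg_\al^2S^2-KIZ^-$. Also, $S=X+D-I\ge x_*/2$ when
$I\le x_*/2$. Let $2c_0>0$ be the stationary mean of $\sg_\al^2x_*^2/4$. By
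irreducibility there is a vector $\omega\ge0$ with
$(\Lambda\omega)_\ell+\sg_\ell^2x_*^2/4=2c_0$ for all $\ell$. Then
$Q=(Z^-)^2+\omega_\al$ satisfies $\D Q\ge c_0$ while $I<i_1$, provided
$i_1$ is small. Lemma~\ref{lem:try} applies with $M=KL^2$, and Dynkin's
formula gives $c_0\E\tau\le KL^2$. $\Box$

\para{Proof of Theorem \ref{thm:one}.}
With one regime, the two bounds in \eqref{bounds} coincide. Using
continuity at $0$, we get for all $\theta\ge0$
$$\chi(\theta)=\max\{G_\theta(s^-),G_\theta(1)\},\qquad
G_\theta(s)=\tfrac12\sg^2s^2\big(\theta-\Theta(R_0s)\big).$$
For the control sets $\{\bar u\}$ and $\{\underline u\}$, the eigenvalues
are $G_\theta(s^-)$ and $G_\theta(1)$. Moreover,
$$\Theta(R_v)-\Theta(R_0)=\frac{2\lambda^2}{g\sg^2}
\Big(\frac1{R_v}-\frac1{R_0}\Big)\Big(1-\frac1{R_0}-\frac1{R_v}\Big).$$
The claims for $\delta=0$ follow by applying Theorem~\ref{thm:main} to the
three control sets.

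Let $\delta>0$, $s=s^-$, and $1/R_0+1/R_v<1$. Since
$G_{\bar\theta}(s)=\delta/\bar\theta>0$,
$$(1+\bar\theta)\sg^2>\frac{2(\lambda s-g)}{s^2}>\frac{2\lambda}{1+s}.$$
The second inequality is equivalent to $1/R_0+1/R_v<1$. It follows that
$G_{\bar\theta}(1)>G_{\bar\theta}(s)$. Hence $\Gamma(\bar\theta)>\delta$
and $\theta^*<\bar\theta$. $\Box$

\para{Proof of Theorem \ref{thm:weak}.}
(a) Take $v_{\theta^*}$ nonincreasing and strongly convex. Then all
$x_\ell=1$, so $\pi^*=\bar\pi$, and Theorem~\ref{thm:main} applies. If
$\lambda_ks_k^-<g_k$, then \eqref{bounds} gives
$\theta^*\le(\delta-\Lambda_{kk})/(g_k-\lambda_ks_k^-)$. This bound does
not depend on $\nu$, which proves the second claim.

(b) For fixed $y>0$, \eqref{bounds} gives
$$\lim_{\nu\to0}\nu^2\Gamma(y/\nu^2)
=y\max_{\ell,\pm}\big\{g_\ell-\lambda_\ell s^\pm
+\tfrac12y(\hat\sg_\ell s^\pm)^2\big\}.$$
The limit is negative for $y<\min\{\vartheta^-,\vartheta^+\}$ and positive
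for $y>\min\{\vartheta^-,\vartheta^+\}$. By convexity of $\Gamma$, we have
$\chi(0)<0$ for small $\nu$, and $\nu^2\theta^*$ tends to this minimum. The
same argument for the control sets $\{\bar u_\ell\}$ gives the limit of
$\nu^2\bar\theta$. Now apply Theorem~\ref{thm:main}(c). $\Box$

\para{Proof of Theorem \ref{thm:fixed}.}
In this proof, constants may depend on $\xi$ and on $\eta\in(0,1)$, but not
on $\sg$. Under both strategies, $U=1-\V$ is deterministic. For $0<i<y$ put
$$\phi(i,y)=\frac{2[\lambda(y-i)-g]}{i(y-i)^2}.$$
Let $\phi^+$ be its positive part, extended by zero to $i\ge y$. Partial
fractions give $\int_\xi^1\phi^+(i,s)\,di=\Phi(s)$. If $\psi$ is continuous
and piecewise $C^1$ on $[\xi,1]$, then
$Q=\exp\big(\sg^{-2}\int_I^1\psi\big)$ satisfies
\begin{equation}\label{wkb}
\D Q=\tfrac12I^2S^2\big[\sg^{-2}\psi(I)\big(\psi(I)-\phi(I,U)\big)
-\psi'(I)\big]Q.
\end{equation}

Under $\bar\pi$ we have $U\equiv s^-$. Take
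$\psi=(1-\eta)\phi^+(\cdot,s^-)$. The bracket in \eqref{wkb} is at most
$K-c\,\sg^{-2}(\phi^+)^2$, and $\phi^+(i,s^-)$ is comparable to
$(i_0-i)^+$. So the bracket is positive only if $I\ge i_0-K|\sg|$, and
there $Q\le K$. Hence $\D Q\le K$. As $Q(0)=1$, we obtain
$$\exp\big((1-\eta)\Phi(s^-)/\sg^2\big)\le1+K\,T_\xi(\bar\pi).$$

Under $\underline\pi$ we have $U(t)\to1$. Choose $\psi\in C^1$ with
$2\eta\le\psi-\phi^+(\cdot,1)\le3\eta$. There is a time $t_0$, independent
of $\sg$, after which $\psi\ge\phi^+(\cdot,U)+\eta$. From then on, up to
$\tau$,
$$I^2S^2\big(\psi(I)-\phi(I,U)\big)\ge\eta I^2S^2+2I(g-\lambda S)^+\ge c.$$
So $\D Q\ge1$ after $t_0$ when $\sg$ is small. This gives
$$T_\xi(\underline\pi)\le t_0+\exp\big((\Phi(1)+3\eta)/\sg^2\big).$$
Letting $\sg\to0$ and then $\eta\to0$ completes the proof. $\Box$

\end{document}
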